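\documentclass[preprint,3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cas}{\operatorname{cas}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\wt}{\widetilde}

\begin{document}

\begin{frontmatter}

\title{Moments of the Neural Activation Scattering Transform Determine the Law of a Random Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The neural activation scattering transform (NAST) alternates convolutions with dyadic dilates of one fixed wavelet and pointwise activation functions. Motivated by its use in statistical inference, we determine which processes its expected values can tell apart. For the Haar, Daubechies, Morlet, Mexican hat and Morse wavelets, among others, the NAST moments determine the law of every square-integrable stationary process, up to its time average and, when the wavelet is even, up to symmetrization in time. No Gaussianity, mixing or ergodicity is assumed. For the Morlet and Mexican hat wavelets, moments of order at most two suffice. If the input contains an arbitrarily small independent Gaussian noise, then any single pair of scales suffices for these wavelets, the input may be non-stationary, and one moment with a randomly drawn activation almost surely separates two given laws. Order one never suffices, and order two does not suffice for the Haar wavelet.
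\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The scattering transform (ST) of Mallat \cite{mallat} is a convolutional network whose filters are wavelets and whose nonlinearity is the modulus. The expected values of its outputs, called scattering moments, give a nonparametric description of a random process. They have been used to classify textures \cite{brunamallat} and to fit models of turbulence and financial data \cite{bmbm}.

Wiatowski and B\"olcskei \cite{wb} allowed general Lipschitz nonlinearities in place of the modulus. Liu, Sheu and Wu \cite{lsw} studied such networks on random inputs, under the name \emph{neural activation scattering transform} (NAST). With $\psi_j(t)=2^{-j}\psi(2^{-j}t)$, the NAST of order $n$ is
\begin{equation}\label{eq:nast}
U^{A_1,\dots,A_n}[j_1,\dots,j_n]X=A_n\big(\cdots A_2\big(A_1(X\star\psi_{j_1})\star\psi_{j_2}\big)\cdots\star\psi_{j_n}\big).
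\end{equation}
They had two motivations: the choice of activations affects how well a network discriminates, and one would like to base statistical inference for complicated time series, such as the electroencephalogram, on NAST. For Gaussian inputs they proved central and non-central limit theorems for the second-order NAST as $j_2\to\infty$. Later limit theorems cover quadratic networks of any depth \cite{lsw2}, some non-Gaussian inputs \cite{lsw3}, and pooled convolutional networks in discrete time \cite{bms}.

Both motivations lead to a question that limit theorems do not answer: \emph{when do two processes have the same NAST moments?} There are reasons to expect much information to be lost. The filters are the dyadic dilates of one function. Each path of the network carries one channel, and different paths are never recombined. A moment depends only on the distribution of an output at one time. In the central limit regime of \cite{lsw}, the limit remembers the input only through one constant.

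\subsection{Our contribution}

We show that, when the activations are free to vary, nothing is lost after the first convolution, apart from the direction of time for even wavelets.

First, for a class of wavelets that contains the usual ones, two stationary processes have the same NAST moments if and only if each channel $X\star\psi_j$ has the same law for both, with the stated proviso on the direction of time (Theorem \ref{thm:all}). If the Fourier transform of $\psi$ has an isolated zero at the origin, as assumed in \cite{lsw}, this identifies the law of $X$ minus its time average (Corollary \ref{cor:X}).

Second, for wavelets of Morlet or Mexican hat type, the moments of order at most two already contain all this information (Theorem \ref{thm:two}). If the input contains some Gaussian noise, then one arbitrary pair $(j_1,j_2)$ is enough, even without stationarity (Theorem \ref{thm:one}). Thus the loss of information in the central limit theorem of \cite{lsw} takes place only in the limit, and at no finite $j_2$. We deduce that a single second-order coefficient with a random activation gives a consistent test (Corollary \ref{cor:stat}).

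Third, order two is minimal in these results, and it is insufficient for the Haar wavelet (Theorem \ref{thm:sharp}).

We write $\br t=1+|t|$, use $\eqd$ for equality of finite-dimensional distributions, and denote the $m$-fold convolution of $f$ by $f^{\star m}$. Objects built from a second input $\wt X$ carry a tilde.

Section \ref{sec:prelim} collects the assumptions. Section \ref{sec:nast} defines the moments and discusses related work. The results are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Two auxiliary lemmas are in the appendix.

\section{Preliminaries}\label{sec:prelim}

The mother wavelet $\psi$ is a nonzero real function in $L^1(\R)\cap L^2(\R)$ with $\int\psi=0$, and $\Psi(\lambda)=\int e^{-i\lambda t}\psi(t)\,dt$. If $\psi$ is even or odd about some point, we move that point to the origin. This only shifts the outputs \eqref{eq:nast} in time.

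\begin{Assumption}\label{as:gen}
For every $K\in\mathbb N$ and all sufficiently large $m$, the function $\psi^{\star m}$ is of class $C^K$, and its derivatives of order $0,\dots,K$ are $O(\br t^{-K})$.
\end{Assumption}

This holds as soon as the functions $\lambda^k\Psi(\lambda)^m$, $k\le K$, have $K$ integrable derivatives for large $m$. It therefore holds when $\psi$ decays faster than every power and $\Psi(\lambda)=O(|\lambda|^{-\delta})$ at infinity for some $\delta>0$. Examples are the Haar, Daubechies and spline wavelets. It also holds for the real parts of the Morse wavelets, $\Psi(\lambda)=|\lambda|^\alpha e^{-|\lambda|^\gamma}$ with any $\alpha,\gamma>0$, which produce the non-central limits in \cite{lsw}.

\begin{Assumption}\label{as:hol}
The wavelet extends holomorphically to a strip $|\operatorname{Im}z|<\kappa_0$, where $|\psi(z)|\le C_K\br{\operatorname{Re}z}^{-K}$ for every $K$.
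\end{Assumption}

Assumption \ref{as:hol} implies Assumption \ref{as:gen}. It holds for the real part of the Morlet wavelet, for the Mexican hat and the other derivatives of the Gaussian, and whenever $\Psi\in C_c^\infty(\R)$.

\subsection{Input processes}

A \emph{stationary input} is a real, measurable, strictly stationary process $X$ with $\E X(0)^2<\infty$. Its time average $\overline X$ is the $L^2$ limit of $(2T)^{-1}\int_{-T}^TX$. It equals $\E X(0)$ if $X$ is ergodic. We also consider the following inputs, which need not be stationary.

\begin{Assumption}\label{as:noise}
We have $X=X_0+G$, where $X_0$ and $G$ are independent real measurable processes. Both satisfy
\begin{equation}\label{eq:mom}
\E|V(0)|<\infty,\qquad \E|V(t)-V(s)|\le C\br{t-s}\qquad(V=X_0,\,G),
\end{equation}
and $G\star\psi_{j_1}$ is a nonzero centered stationary Gaussian process with a spectral density.
\end{Assumption}

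The noise $G$ may be arbitrarily small. It may be short-range dependent, long-range dependent, or a fractional Brownian motion. Condition \eqref{eq:mom} is the only requirement on the signal $X_0$.

If $\psi$ is even, the value of \eqref{eq:nast} at time $0$ is unchanged when $X$ is replaced by $X(-\,\cdot)$. To account for this, put $X^\circ=X$ if $\psi$ is not even. If $\psi$ is even, let $X^\circ$ be $X$ or $X(-\,\cdot)$ according to an independent fair coin. We write
\[
X\simeq\wt X\quad\text{if}\quad X^\circ\eqd\wt X^\circ .
\]
For $\psi$ not even, this is equality in law. For $\psi$ even and ergodic processes, it means that $\wt X$ has the law of $X$ or of $X(-\,\cdot)$.

\subsection{Weighted occupation measures}

For a real $\chi\in L^1(\R)$ and a continuous function $y$, define a finite signed measure by
\[
\mu_\chi[y](B)=\int_\R 1_B(y(t))\,\chi(-t)\,dt .
\]
Then $A(y)\star\chi(0)=\int A\,d\mu_\chi[y]$ for bounded $A$. Fix compactly supported Lipschitz functions $a_1,a_2,\dots$ with $\|a_k\|_\infty+\operatorname{Lip}(a_k)\le2^{-k}$ whose linear span $\mathcal A$ is dense in $C_0(\R)$. Put $\cas z=\cos z+\sin z$.

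We often use the following \emph{coupling principle}. If two random elements of a Polish space have images of the same law under a Borel map into $\R^{\mathbb N}$, they can be coupled so that these images agree almost surely. Indeed, one draws the common image first and then uses the two conditional laws.

\begin{Lemma}\label{lem:couple}
Let $Y$ and $\wt Y$ have continuous paths. Suppose that $\E\cas(A(Y)\star\chi(0))=\E\cas(A(\wt Y)\star\chi(0))$ for all $A\in\mathcal A$. Then $Y$ and $\wt Y$ can be coupled so that $\mu_\chi[Y]=\mu_\chi[\wt Y]$ almost surely.
\end{Lemma}

\begin{proof}
Using $A$ and $-A$, we see that $\E\exp(i\int A\,d\mu_\chi[\,\cdot\,])$ is the same for both processes. Hence the sequence $(\int a_k\,d\mu_\chi[\,\cdot\,])_{k\ge1}$ has the same law for both. This sequence determines the measure.
\end{proof}

\section{Moments of the neural activation scattering transform}\label{sec:nast}

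\begin{Definition}
The \emph{NAST moments of order $n$} of $X$ are the numbers
\[
\overline S^{A_1,\dots,A_n}[j_1,\dots,j_n]X=\E\,U^{A_1,\dots,A_n}[j_1,\dots,j_n]X(0),
\]
where $j_1,\dots,j_n\in\Z$ and $A_1,\dots,A_n:\R\to\R$ are Lipschitz.
\end{Definition}

They are finite for both kinds of input, since $\sup_t\E|X\star\psi_{j_1}(t)|<\infty$. Let $\phi\in L^1(\R)$ with $\int\phi=1$, and put $\phi_J=2^{-J}\phi(2^{-J}\cdot)$. For an ergodic stationary input, the pooled coefficients $U\star\phi_J$ of \cite{lsw} converge in $L^2$ to the moments as $J\to\infty$, by the spectral representation.

\subsection{From the neural network perspective}

The moments describe a network whose filters are frozen and whose activations can be tuned. Nothing is lost by requiring $A_k(0)=0$ and $\operatorname{Lip}(A_k)\le1$, which is the class for which \cite{lsw} proves non-expansiveness and stability. An additive constant is removed by the next wavelet, and a gain can be moved into the next activation. In the last layer these operations change the moment in a known way.

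\subsection{Related results}

Scattering moments can distinguish processes with the same power spectrum \cite{mallat,brunamallat}, and they detect self-similarity and intermittency \cite{bmbm}. Energy propagation in ST is studied in \cite{waldspurger,getter}, and the separation capacity of scattering networks on finite signals in \cite{hb}. Phase retrieval \cite{mw} recovers a signal from the full functions $|x\star\psi_j|$, whereas we observe only expectations. We know of no published result in which the moments of a network with a fixed wavelet identify an arbitrary stationary law.

The closest identifiability result is that of Zhu, Wu and Mumford \cite{frame}. As in the Cram\'er--Wold theorem, the marginals of \emph{all} linear filter responses determine a stationary law. Expected normalized signatures of \emph{all} orders also characterize laws of processes \cite{co}. Here there is one wavelet, and in Theorem \ref{thm:one} there are only two filters and two layers.

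Recovery of a path from an occupation measure has been studied for Brownian motion \cite{wy,pppy,zz}. Our argument concerns smooth paths and is different. Reading local data from the singularities at critical values is familiar in inverse spectral theory \cite{cdv}. The combinatorial step is a one-dimensional form of the fact that the join and split trees determine the contour tree \cite{csa}. The proof of Theorem \ref{thm:all} uses a local limit theorem for convolution powers, of the type studied in \cite{rs}. Separating laws by an analytic function at a random point is an idea from \cite{crsg}. We prove the versions of these facts that we need.

\section{Main Results}\label{sec:main}

\subsection{Identifiability for general wavelets}

\begin{Theorem}\label{thm:all}
Let $\psi$ satisfy Assumption \ref{as:gen}, let $X$ and $\wt X$ be stationary inputs, and fix $j_1\in\Z$. The NAST moments of $X$ and $\wt X$ with first scale $j_1$ agree at all orders if and only if
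\begin{equation}\label{eq:same}
X\star\psi_{j_1}\simeq\wt X\star\psi_{j_1}.
\end{equation}
\end{Theorem}

The proof uses only networks in which at most three activations differ from the identity.

\subsection{Identifiability from the second-order NAST}

\begin{Theorem}\label{thm:two}
Let $\psi$ satisfy Assumption \ref{as:hol}, let $X$ and $\wt X$ be stationary inputs, and fix $j_1\in\Z$. If their NAST moments of orders one and two with first scale $j_1$ agree, then \eqref{eq:same} holds.
\end{Theorem}

\begin{Corollary}\label{cor:X}
Let $\psi$ satisfy Assumption \ref{as:gen}, and suppose that $0$ is an isolated zero of $\Psi$. Two stationary inputs have the same NAST moments if and only if
\[
X-\overline X\simeq\wt X-\overline{\wt X}.
\]
Under Assumption \ref{as:hol}, orders one and two suffice. If $\Psi$ has no other real zero, one value of $j_1$ suffices.
\end{Corollary}

The Morlet and Mexican hat wavelets satisfy all of these conditions. The proof of Theorem \ref{thm:two} lets $j_2\to-\infty$, while in practice one uses a few scales $j_2>j_1$. The next theorem covers any such choice.

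\begin{Theorem}\label{thm:one}
Let $\psi$ be even or odd and satisfy Assumption \ref{as:hol}. Fix any $j_1,j_2\in\Z$, and let $X$ and $\wt X$ satisfy Assumption \ref{as:noise}, possibly with different noises. Then \eqref{eq:same} holds if and only if
\[
\overline S^{A,\cas}[j_1,j_2]X=\overline S^{A,\cas}[j_1,j_2]\wt X\qquad\text{for all }A\in\mathcal A .
\]
\end{Theorem}

The theorem remains true with the shifted rectifier $(z-1)_+$ in place of $\cas$, because the numbers $\E(r\zeta-1)_+$, $r\in\R$, determine the law of a bounded variable $\zeta$.

Theorem \ref{thm:one} comes from a statement about individual paths.

\begin{Definition}
Put $w(t)=\psi_{j_2}(-t)$. A function $y:\R\to\R$ is \emph{generic} if
\begin{itemize}
\item[(G1)] $y$ is real-analytic and each of its derivatives has at most polynomial growth;
\item[(G2)] $|y'(t)|+|y''(t)|\ge \delta_0\br t^{-N}$ for some $\delta_0,N>0$;
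\item[(G3)] distinct critical points have distinct values, and $w\neq0$ at each critical point;
\item[(G4)] $y$ is unbounded above and below on both half-lines.
\end{itemize}
\end{Definition}

\begin{Proposition}\label{prop:path}
Let $\psi$ be as in Theorem \ref{thm:one}. If $y$ and $\wt y$ are generic and $\mu_{\psi_{j_2}}[y]=\mu_{\psi_{j_2}}[\wt y]$, then either $\wt y=y$, or $\psi$ is even and $\wt y=y(-\,\cdot)$.
\end{Proposition}

Some condition on the paths is needed: the measure vanishes both when $y$ is constant and when $y$ is a primitive of $w$.

\begin{Corollary}\label{cor:stat}
Let $\psi,j_1,j_2$ be as in Theorem \ref{thm:one}.
\begin{itemize}
\item[(a)] (The observer can add the noise.) Let $X$ and $\wt X$ satisfy only \eqref{eq:mom}, and let $G$ be an independent noise as in Assumption \ref{as:noise}. Then \eqref{eq:same} holds if and only if $X+G$ and $\wt X+G$ have the same second-order moments at $(j_1,j_2)$.
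\item[(b)] (One random activation suffices.) Let $A^\xi=\sum_k\xi_ka_k$, with $\xi_k$ independent and uniform on $[-1,1]$. If $X$ and $\wt X$ satisfy Assumption \ref{as:noise} and \eqref{eq:same} fails, then for almost every $\xi$,
\[
\overline S^{A^\xi,\cas}[j_1,j_2]X\neq\overline S^{A^\xi,\cas}[j_1,j_2]\wt X .
\]
\item[(c)] (Density.) Let $X$ satisfy Assumption \ref{as:noise}. Let $F$ be a Borel functional on $C(\R)$, invariant under time reversal if $\psi$ is even. If $F(X\star\psi_{j_1})\in L^2$, then it is an $L^2$ limit of linear combinations of the variables $U^{A,\cas}[j_1,j_2]X(0)$, $A\in\mathcal A$.
\end{itemize}
\end{Corollary}

Part (b) gives a goodness-of-fit test for ergodic stationary inputs that satisfy Assumption \ref{as:noise}. Draw $\xi$ once. Reject the null law when the distance from the pooled coefficient to its null mean exceeds the $(1-\alpha)$-quantile of that distance under the null. The level is at most $\alpha$, and the quantile tends to zero as $J\to\infty$. So against each fixed alternative for which \eqref{eq:same} fails, the power tends to one for almost every $\xi$.

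\subsection{Lower bounds on the order}

\begin{Theorem}\label{thm:sharp}
(a) For every $\psi$ satisfying Assumption \ref{as:gen}, there are two centered stationary Gaussian processes with spectral densities that have the same first-order NAST moments, but for which \eqref{eq:same} fails with $j_1=0$.

(b) For the Haar wavelet, there are two bounded stationary inputs with zero time average and different laws that have the same NAST moments of orders one and two.
\end{Theorem}

\begin{Remark}
These results are qualitative. We give no stability estimate for the inverse map. The freedom in the activations is used throughout, so we make no claim about the modulus alone. We also leave open whether some bounded order suffices for the Haar and Daubechies wavelets.
\end{Remark}

\section{Proofs of Results in Section \ref{sec:main}}\label{sec:proofs}

The moments of $X$ and $X^\circ$ coincide, and $(X\star\psi_{j_1})^\circ=X^\circ\star\psi_{j_1}$. Hence \eqref{eq:same} always implies equality of the moments with first scale $j_1$, and only the converses need proof. For $b>0$ we write $\chi^{[b]}(t)=b^{-1}\chi(t/b)$.

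\subsection{Reading derivatives from occupation measures}

Let $J_kz=(z(0),z'(0),\dots,z^{(k)}(0))$.

\begin{Lemma}\label{lem:jet}
Let $k\ge1$, and let $\chi\ne0$ be real and continuous with $\int\chi=0$ and $\chi(t)=O(\br t^{-k-2})$. Let $Z$ and $\wt Z$ be strictly stationary processes with $C^{k+1}$ paths and $Z(0)\eqd\wt Z(0)$. Suppose that, for arbitrarily small $b$, they can be coupled so that $\mu_{\chi^{[b]}}[Z]=\mu_{\chi^{[b]}}[\wt Z]$. Suppose also that either
\begin{itemize}
\item[(i)] $\chi$ is not even about any point, or
\item[(ii)] $\chi$ is even and the laws of $Z$ and $\wt Z$ are invariant under time reversal.
\end{itemize}
Then $J_kZ\eqd J_k\wt Z$.
\end{Lemma}

\begin{proof}
Put $W(u)=\int_{-\infty}^u\chi(-t)\,dt$. This is a nonzero $C^1$ function in $L^1\cap C_0$. Fix a compact interval $I$ of positive length on which neither $W$ nor $W'$ vanishes.

\smallskip\noindent\emph{Step 1: a deterministic claim.} Fix $M\ge1$ and let $b\to0$ along a sequence. For each $b$, let $z,\wt z$ be continuous functions with the same measure $\mu=\mu_{\chi^{[b]}}[z]=\mu_{\chi^{[b]}}[\wt z]$. Assume that their $C^{k+1}[-1,1]$ norms are at most $M$, that $|z'(0)|\ge1/M$, and that $|\wt z'(0)|\notin(0,1/M)$. In case (ii), reflect $\wt z$ in time if the two slopes at $0$ have opposite signs; this does not change $\mu$. We claim that eventually $\wt z'(0)\ne0$, and that $J_kz-J_k\wt z\to0$.

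Negating both functions if necessary, assume $z'(0)>0$. Put $\rho=1/(2M^2)$ and $F(x)=\mu((-\infty,x])$. On $[-\rho,\rho]$ we have $z'\ge1/(2M)$, and $\int_{|t|>\rho}|\chi^{[b]}|=O(b^{k+1})$. Therefore
\begin{equation}\label{eq:cdf}
F(z(bu))=W(u)+O(b^{k+1}),\qquad|u|\le\rho/b .
\end{equation}
So $|F|$ is bounded away from zero on the interval $z(bI)$, whose length is at least $b|I|/(2M)$.

If $\wt z'(0)=0$, then $|\wt z(t)-\wt z(0)|\le Mb^{3/2}$ for $|t|\le b^{3/4}$. Since $\int\chi=0$, this gives $F=o(1)$ outside an interval of length $2Mb^{3/2}$. That is impossible for small $b$.

Let $\tau=\pm1$ be the sign of $\wt z'(0)$. Let $\wt s$ be the inverse of $\wt z|_{[-\rho,\rho]}$, extended to $\R$ by constants. As above, $F(x)=\tau W(\wt s(x)/b)+O(b^{k+1})$ for all $x$. With $h_b(u)=\wt s(z(bu))/b$, we obtain
\begin{equation}\label{eq:hb}
\tau W(h_b(u))=W(u)+O(b^{k+1}),\qquad|u|\le\rho/b .
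\end{equation}
Because $W$ vanishes at infinity, $h_b$ is bounded on $I$. Thus $z(bu)=\wt z(bh_b(u))$ on $I$, and $z(0)-\wt z(0)=O(b)$. By Taylor's formula, locally uniformly in $u$,
\[
h_b(u)=\frac{z(0)-\wt z(0)}{b\,\wt z'(0)}+\frac{z'(0)}{\wt z'(0)}\,u+O(b).
\]
Every subsequence therefore has a further subsequence along which $\tau$ is constant and $h_b$ converges to a nonconstant affine map $h$ with $\tau W\circ h=W$. Comparing $L^1$ norms gives $h(u)=\tau u+c$.

If $\tau=-1$, differentiation shows that $\chi$ is even about a point. This is excluded in case (i), and in case (ii) we arranged that $\tau=1$. So $\tau=1$, and $c=0$ because $W$ is not periodic. Hence $h_b$ tends to the identity.

Since $W'\neq0$ on $I$, \eqref{eq:hb} now gives $h_b(u)=u+O(b^{k+1})$ on a smaller interval $I'$. There $z(bu)-\wt z(bu)=O(b^{k+2})$, and so
\[
\sum_{l=0}^k\frac{z^{(l)}(0)-\wt z^{(l)}(0)}{l!}\,b^lu^l=O(b^{k+1}),\qquad u\in I'.
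\]
Each coefficient of this polynomial in $u$ is $O(b^{k+1})$. The claim follows. As the sequence of pairs was arbitrary, the claim holds uniformly over all such pairs.

\smallskip\noindent\emph{Step 2: the laws.} Consider the event that one of the two $C^{k+1}[-1,1]$ norms exceeds $M$, or that one of $|Z'(0)|,|\wt Z'(0)|$ lies in $(0,1/M)$. Its probability tends to zero as $M\to\infty$, uniformly over couplings. Apply Step 1 off this event, in both directions, and let $b\to0$ and then $M\to\infty$. We get
\[
\E\big[f(J_kZ)1_{\{Z'(0)\ne0\}}\big]=\E\big[f(J_k\wt Z)1_{\{\wt Z'(0)\ne0\}}\big]
\]
for bounded Lipschitz $f$. In case (ii) this is first obtained for $f$ invariant under time reversal, and then for all $f$ by the invariance of the laws.

For each path and $l\le k$, the times at which $Z^{(l)}=0\ne Z^{(l+1)}$ form a countable set. By stationarity and Fubini's theorem, $J_kZ=(Z(0),0,\dots,0)$ almost surely on $\{Z'(0)=0\}$. The law of $Z(0)$ on this event is the law of $Z(0)$ minus its law on the complement. It is therefore the same for $\wt Z$.
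\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}

Derivatives at one time do not in general determine a process. We therefore encode the process by the jumps of a step function, and then apply a long linear cascade. The cascade acts as a narrow band-pass filter with a Gaussian envelope, and in the limit the derivatives of its output at one time determine all the jumps.

Replace $X,\wt X$ by $X^\circ,\wt X^\circ$. By Assumption \ref{as:gen}, choose $\eta=\psi^{\star m}\in C^4$ whose derivatives of order at most four are $O(\br t^{-4})$. Its Fourier transform $\Theta=\Psi^m$ is of class $C^2$, has bounded derivatives, and is $O(\br\lambda^{-4})$. The process
\[
Z=X\star\psi_{j_1}^{\star(m+1)}
\]
is stationary, has $C^1$ paths, and satisfies $\E|Z'(0)|<\infty$. By Lemma \ref{lem:deconv} in the appendix, it is enough to prove that $Z\eqd\wt Z$.

\medskip\noindent\emph{Step 1: level crossings.} Let $N_c$ be the number of $t\in[0,1]$ with $Z(t)=c$. Banach's indicatrix formula gives $\int\E N_c\,dc=\E|Z'(0)|$. Together with the theorems of Sard and Fubini, this shows that almost every $c$ is \emph{good} in the following sense: for both $Z$ and $\wt Z$, we have $\E N_c<\infty$, and $c$ is almost surely a regular value.

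Take good levels $c_1<\dots<c_L$, and put
\[
B=\sum_{k=1}^Lk\,1_{(c_k,\infty)},\qquad V=B(Z),\qquad\Xi=V'=\sum_i\gamma_i\delta_{t_i}.
\]
Here $t_i$ are the crossing times, and $|\gamma_i|=k$ when $Z(t_i)=c_k$. By stationarity,
\begin{equation}\label{eq:campbell}
\E\int|f|\,d|\Xi|\le C\|f\|_{L^1}.
\end{equation}

\medskip\noindent\emph{Step 2: derivatives after a cascade.} For $n\ge1$ and $\varepsilon\in2^\Z$, the process $Z_{n,\varepsilon}=V\star(\eta^{[\varepsilon]})^{\star n}$ has $C^{4n}$ paths. We show that
\begin{equation}\label{eq:jets}
J_{4n-1}Z_{n,\varepsilon}\eqd J_{4n-1}\wt Z_{n,\varepsilon}.
\end{equation}
Take $\chi=\psi^{\star m'}$ with $m'$ so large that $\chi$ is continuous and $O(\br t^{-4n-1})$. If $\psi$ is even, we are in case (ii) of Lemma \ref{lem:jet}. Otherwise we can choose $m'$ so that case (i) holds. Indeed, if $e^{ia\lambda}\Psi^{m'}$ and $e^{ia'\lambda}\Psi^{m'+1}$ were both real, then $e^{i(a'-a)\lambda}\Psi$ would be real, and $\psi$ would be even about a point.

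Let $A\in\mathcal A$ and $b\in2^\Z$. If $B$ is replaced by a Lipschitz function, then
\[
\E A(Z_{n,\varepsilon}(0))\quad\text{and}\quad\E\cas\big(A(Z_{n,\varepsilon})\star\chi^{[b]}(0)\big)
\]
are NAST moments with first scale $j_1$, in which the remaining activations are the identity. The function $B$ is a bounded pointwise limit of Lipschitz functions. By dominated convergence, both expectations agree for $X$ and $\wt X$. Lemmas \ref{lem:couple} and \ref{lem:jet} give \eqref{eq:jets}. By stationarity, \eqref{eq:jets} also holds with time $0$ replaced by any other time.

\medskip\noindent\emph{Step 3: a local limit theorem.} We first find integers $0<p<q$ such that $|\lambda^p\Theta(\lambda)^q|$ has a unique maximizer $\omega$ on $(0,\infty)$, and this maximum is nondegenerate.

Put $\varphi(u)=\log|\Theta(e^u)|$. For $r\in(0,1)$, the function $\varphi(u)+ru$ tends to $-\infty$ as $|u|\to\infty$, locally uniformly in $r$. Its maximum is a convex function of $r$, and every maximizer is a subgradient. So the maximizer is unique for almost every $r$. By Sard's theorem, $-r$ is a regular value of $\varphi'$ on $\{\varphi>-\infty\}$ for almost every $r$. A unique nondegenerate maximum persists under small changes of $r$, so we may take $r=p/q$ rational.

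Choose $\theta\in\R$ and $C_0>0$ so that
\[
Q(\lambda)=C_0\,e^{i\theta\lambda}(i\lambda)^p\Theta(\lambda)^q
\]
satisfies $|Q(\omega)|=1$ and $Q'(\omega)=0$. Then $Q(-\lambda)=\overline{Q(\lambda)}$, and $Q(\omega+v)/Q(\omega)=1-\sigma v^2+o(v^2)$ with $\operatorname{Re}\sigma>0$. Since $Q(\lambda)=O(\br\lambda^{-3})$ and $Q'$ is bounded, there are $c,C>0$ with
\begin{equation}\label{eq:Q}
|Q(\omega+v)|\le(1+cv^2)^{-1},\qquad|Q'(\omega+v)|\le C|v|\qquad(v\ge-\omega).
\end{equation}

Let $n$ run through the powers of $4$, and put $\varepsilon=n^{-1/2}\in2^\Z$. For an integer $d\ge0$ define
\[
H_{n,d}(x)=x^d\Big(1+\frac{\varepsilon x}{2\omega}\Big)^{d+1}\Big(\frac{Q(\omega+\varepsilon x)}{Q(\omega)}\Big)^n .
\]
We claim that $H_{n,d}\to x^de^{-\sigma x^2}$ in the Sobolev space $H^1(\R)$. The functions and their first derivatives converge pointwise. For $x\ge-\omega/\varepsilon$ and $n\ge n_0\ge2$, \eqref{eq:Q} gives
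\[
|Q(\omega+\varepsilon x)|^{n-1}\le(1+cx^2/n_0)^{-n_0/2},\qquad|n\varepsilon Q'(\omega+\varepsilon x)|\le C|x|.
\]
Taking $n_0$ large, we can use dominated convergence on this half-line.

On the other half-line write $x=-2\omega/\varepsilon-x'$, where $x'>-\omega/\varepsilon$. Then $\omega+\varepsilon x=-(\omega+\varepsilon x')$, so the same bounds hold in terms of $x'$. The polynomial factor in $H_{n,d}$ equals $\pm\varepsilon(2\omega+\varepsilon x')^d(x'/2\omega)^{d+1}$. This half-line thus contributes $O(\varepsilon)$ to the $H^1$ norm, and the claim follows.

Let $g_{n,d}$ be the inverse Fourier transform of $H_{n,d}$. Since $\|g\|_{L^1}\le C\|\widehat g\|_{H^1}$,
\begin{equation}\label{eq:g}
g_{n,d}\to g_d\ \text{ in }L^1(\R),\qquad g_d(t)=P_d(t)\,e^{-t^2/(4\sigma)},
\end{equation}
where $P_d$ is a polynomial of degree exactly $d$.

\medskip\noindent\emph{Step 4: recovery of the crossings.} The function $f_{n,d}(t)=e^{i\omega t/\varepsilon}g_{n,d}(t)$ has Fourier transform
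\[
H_{n,d}(\lambda-\omega/\varepsilon)=R_{n,d}(\lambda)\,e^{i\theta n\varepsilon\lambda}\,\Theta(\varepsilon\lambda)^{qn},
\]
where $R_{n,d}$ is a polynomial of degree $pn+2d+1$. So $\Xi\star f_{n,d}(0)=V\star f_{n,d}'(0)$ is a deterministic linear combination of the derivatives of $Z_{qn,\varepsilon}$ of order at most $pn+2d+2$, all taken at time $\theta n\varepsilon$.

Fix $D$. For large $n$ we have $pn+2D+2\le4qn-1$. By \eqref{eq:jets}, the vector $(\Xi\star f_{n,d}(0))_{d\le D}$ then has the same law for both inputs. By \eqref{eq:campbell} and \eqref{eq:g},
\[
\Xi\star f_{n,d}(0)=\sum_i\gamma_i\,e^{-i\omega t_i/\varepsilon}g_d(-t_i)+o(1)\quad\text{in }L^1(\mathbb P).
\]

Number the atoms in a measurable way, using zero weights if there are none. The sequence $(t_i,\gamma_i)_i$ has a fixed law, and the phases $(e^{-i\omega t_i/\varepsilon})_i$ lie in a compact product of circles. Along a subsequence, common to both inputs, the atoms and phases converge jointly in law. Denote the limiting phases by $u_i$ and put $\Xi_*=\sum_i\gamma_iu_i\delta_{t_i}$. By \eqref{eq:campbell}, the tails of the above series are small in probability, uniformly in the phases. It follows that
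\[
\Big(\int g_d(-t)\,\Xi_*(dt)\Big)_{d\ge0}\eqd\Big(\int g_d(-t)\,\wt\Xi_*(dt)\Big)_{d\ge0}.
\]

Couple $\Xi_*$ and $\wt\Xi_*$ so that these sequences agree. Then all moments of the complex measure $e^{-t^2/(4\sigma)}(\Xi_*-\wt\Xi_*)$ vanish. Since $\operatorname{Re}(1/\sigma)>0$, \eqref{eq:campbell} shows that its Fourier transform is almost surely entire. So the measure is zero. Taking total variation measures removes the phases, and we obtain
\[
|\Xi|\eqd|\wt\Xi| .
\]

\medskip\noindent\emph{Step 5: recovery of $Z$.} Define $Z^\sharp(t)=c_k$ if the first atom of $|\Xi|$ in $[t,\infty)$ has mass $k$, and $Z^\sharp(t)=0$ if there is no such atom. By Step 4, $Z^\sharp\eqd\wt Z^\sharp$.

Now take sets of good levels whose mesh tends to zero and whose ranges exhaust $\R$. If $Z$ is not constant on $[t,\infty)$, then eventually there is such an atom, and $|Z^\sharp(t)-Z(t)|$ is at most the mesh. If $Z$ is constant on $[t,\infty)$, then the constant is almost surely $0$, because $\Psi(0)=0$ and so the time averages of $Z$ tend to zero in $L^2$. In that case $Z^\sharp(t)=0$ as well. Hence $Z^\sharp(t)\to Z(t)$ almost surely for each $t$, and $Z\eqd\wt Z$. \qed

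\subsection{Proofs of Theorem \ref{thm:two} and Corollary \ref{cor:X}}

Put $Y=X^\circ\star\psi_{j_1}$. Since $\int|X(t)|\br t^{-2}dt<\infty$ almost surely, Assumption \ref{as:hol} shows that $Y$ has real-analytic paths. The first-order moments give $Y(0)\eqd\wt Y(0)$. The second-order moments and Lemma \ref{lem:couple} give the couplings required in Lemma \ref{lem:jet}, with $\chi=\psi$ and $b=2^{j_2}$. So the infinite sequence $(Y^{(k)}(0))_{k\ge0}$ has the same law for both inputs. Couple $Y$ and $\wt Y$ so that these sequences agree. Then $Y=\wt Y$ by analyticity. This proves Theorem \ref{thm:two}.

For Corollary \ref{cor:X}, apply Lemma \ref{lem:deconv} to $X^\circ$ and $\wt X^\circ$, with the multiplier $1_{\{\lambda\ne0\}}$ and the filters $\chi_l=\psi_{-l}$. If $\Psi$ vanishes only at the origin, take $\chi_l=\psi_{j_1}$ for all $l$. Conversely, subtracting $\overline X$ does not change the moments. \qed

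\subsection{Proof of Proposition \ref{prop:path}}

Let $\mu$ be the common measure, and put $W(t)=\int_{-\infty}^tw$. The function $w$ is real-analytic and belongs to the Schwartz class, and $W$ vanishes at $\pm\infty$.

By (G2) and (G4), the critical points of $y$ form an increasing sequence $(t_n)_{n\in\Z}$ of alternating nondegenerate maxima and minima. Put $c_n=y(t_n)$ and $\epsilon_n=\operatorname{sgn}y''(t_n)$. Let $s_n$ be the inverse of $y$ on $[t_n,t_{n+1}]$. For $x$ close to $c_n$ with $\epsilon_n(x-c_n)>0$, define the \emph{local mass}
\[
m_{c_n}(x)=W(s_n(x))-W(s_{n-1}(x)).
\]

\medskip\noindent\emph{Step 1: $\mu$ determines the critical values, their types and their local masses.} The critical values may be dense, so we need a stationary phase expansion that is uniform in $n$. Call a quantity \emph{moderate} if it is bounded by a constant times a power of $\br t$, uniformly in $n$.

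By (G1) there is a function $\rho(t)=\delta_1\br t^{-N_1}$, with $0<\delta_1<1/2$, such that
\[
|y''(s)-y''(t)|\le\tfrac14\delta_0\br t^{-N}\qquad\text{for }|s-t|\le2\rho(t).
\]
Let $I_n=[t_n-\rho(t_n),t_n+\rho(t_n)]$. By (G2), $y''$ keeps its sign on the doubled interval, and $1/y''$ is moderate there. In particular the doubled interval contains no other critical point, so the $I_n$ are disjoint.

Suppose that $|y'(t)|\le\delta_2\br t^{-N-N_1}$, with $\delta_2$ small. Then $|y''|\ge\frac14\delta_0\br t^{-N}$ within distance $2\rho(t)$ of $t$. Hence $y'$ has a zero within distance $4\delta_2\delta_0^{-1}\br t^{-N_1}$ of $t$. If $\delta_2$ is small enough, $t$ lies in the middle half of some $I_n$. Thus $1/y'$ is moderate outside these middle halves.

Take $\kappa\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$, and put $\kappa_n(t)=\kappa((t-t_n)/\rho(t_n))$. All derivatives of $\sum_n\kappa_n$ are moderate. Repeated integration by parts gives, for every $K$,
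\[
\int e^{i\lambda y}\,w\,\Big(1-\sum_n\kappa_n\Big)dt=O(\lambda^{-K})\qquad(\lambda\to+\infty).
\]
On $I_n$ we have $y=c_n+\epsilon_nu_n^2$, where
\[
u_n(t)=(t-t_n)\Big|\int_0^1(1-r)\,y''(t_n+r(t-t_n))\,dr\Big|^{1/2}.
\]
The function $u_n$ is analytic. Its derivatives are moderate, and so is $1/u_n'=2|u_n|/|y'|$. Define $v_n\in C_c^\infty(\R)$ by $v_n(u_n)\,du_n=w\kappa_n\,dt$. Since $w$ is a Schwartz function and the $I_n$ are disjoint, $\sum_n\|v_n^{(l)}\|_{L^1}<\infty$ for every $l$.

For $\epsilon=\pm1$, Parseval's identity and the Taylor expansion of the Fourier transform of $e^{i\epsilon\lambda u^2}$ give the standard formula (see \cite[Section 7.7]{hormander})
\[
\int e^{i\epsilon\lambda u^2}v(u)\,du=\sqrt{\frac\pi\lambda}\,e^{i\epsilon\pi/4}\sum_{k<K}\Big(\frac{i\epsilon}{4\lambda}\Big)^k\frac{v^{(2k)}(0)}{k!}+O\Big(\lambda^{-K-\frac12}\sum_{l\le2K+2}\|v^{(l)}\|_{L^1}\Big).
\]
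Summing over $n$, we find
\[
\int e^{i\lambda x}\mu(dx)=\sum_{k<K}\frac{\sqrt\pi\,T_k(\lambda)}{4^kk!\,\lambda^{k+1/2}}+O(\lambda^{-K-\frac12}),\qquad
T_k(\lambda)=\sum_ne^{i\epsilon_n\pi/4}(i\epsilon_n)^kv_n^{(2k)}(0)\,e^{i\lambda c_n}.
\]
Each series $T_k$ converges absolutely. The same expansion holds for $\wt y$.

An absolutely convergent trigonometric series that tends to zero as $\lambda\to+\infty$ has zero coefficients, as one sees by averaging it against $e^{-i\lambda c}$. By induction on $k$, the series $T_k$ and $\wt T_k$ have the same coefficients. By (G3), the $c_n$ are distinct, and $v_n(0)=w(t_n)/u_n'(t_n)$ is real and nonzero. So $T_0$ determines the set of critical values, and the phases of its coefficients determine the $\epsilon_n$.

The series $T_k$ then determine all even derivatives of $v_n$ at $0$. The function $v_n$ is analytic near $0$, and $m_{c_n}(x)=\int_{u^2<|x-c_n|}v_n(u)\,du$. Hence $y$ and $\wt y$ have the same local masses.

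\medskip\noindent\emph{Step 2: $\mu$ determines the order of the critical values, up to reversal.} Call $B=\{c_p,\dots,c_q\}$, $p\le q$, an \emph{upper cluster} if
\[
\min B>d(B):=\max(c_{p-1},c_{q+1}).
\]
Then $t_p$ and $t_q$ are maxima. The function
\[
M_B(x)=W(s_q(x))-W(s_{p-1}(x))
\]
is analytic on $(d(B),\min(c_p,c_q))$. As $x\downarrow d(B)$, exactly one of $s_q(x)$ and $s_{p-1}(x)$ tends to a critical point, and $w\ne0$ there. Therefore $|M_B'(x)|\to\infty$. Consequently, the restriction of $M_B$ to any open subinterval determines $d(B)$, as the point where analytic continuation to the left stops.

We show by induction on $\#B$ that each upper cluster $B$ of $y$ is an upper cluster of $\wt y$, with the same $d(B)$ and the same $M_B$ on $(d(B),\min B)$. If $\#B=1$, then $B$ consists of a local maximum value, and $M_B$ continues its local mass. So the assertion follows from Step 1.

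If $\#B>1$, put $c=\min B$. Then $B=B_1\cup\{c\}\cup B_2$, where $B_1,B_2$ are disjoint upper clusters with $d(B_1)=d(B_2)=c$. By induction, the same is true of $B_1,B_2$ for $\wt y$. In the sequence of critical values of $\wt y$, both blocks are thus adjacent to $c$, and their other neighbors are smaller than $c$. Being disjoint, they lie on opposite sides of $c$. So $B$ is an upper cluster of $\wt y$. For $x$ slightly larger than $c$, both paths satisfy
\[
M_B(x)=M_{B_1}(x)+m_c(x)+M_{B_2}(x).
\]
The right side is the same for both. Analytic continuation completes the induction.

By symmetry, $y$ and $\wt y$ have the same upper clusters. Applying this to $-y$ and $-\wt y$, they also have the same \emph{lower clusters}. These are the blocks $B'=\{c_p,\dots,c_q\}$ with $\max B'<d'(B'):=\min(c_{p-1},c_{q+1})$, and the values $d'(B')$ agree as well.

A maximum value $a$ and a minimum value $c$ are neighbors in the sequence $(c_n)$ if and only if there are an upper cluster $B$ and a lower cluster $B'$ such that
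\[
a\in B,\quad d(B)=c,\quad c\in B',\quad d'(B')=a,\quad B\cap B'=\emptyset .
\]
Indeed, under the first four conditions both $B$ and $B'$ contain every term of the sequence located strictly between $a$ and $c$. So disjointness means that there is no such term. Conversely, suppose that $a$ and $c$ are neighbors. Take for $B$ the critical values in the component of $\{y>c\}$ that contains the maximum, and for $B'$ those in the component of $\{y<a\}$ that contains the minimum. These components are bounded by (G4), and the two blocks have the stated properties.

The neighbor relation is therefore the same for $y$ and $\wt y$. Their sequences of critical values agree up to a shift and possibly a reversal. Matching the monotone pieces gives a homeomorphism $h$ of $\R$ with
\[
\wt y\circ h=y .
\]
At regular points, $h$ is analytic by the inverse function theorem. It is also analytic near $t_n$, since there $\wt u\circ h=\pm u_n$ for the corresponding coordinate $\wt u$ of $\wt y$.

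\medskip\noindent\emph{Step 3: $h$ preserves the weight.} Let $\tau=\pm1$ be the orientation of $h$, and put
\[
E=\tau\,W\circ h-W .
\]
Near a regular point, $E$ is an analytic function of $y$. Near $t_n$, equality of the local masses says that $E(s_n(x))=E(s_{n-1}(x))$. So $E$ is an even analytic function of $u_n$, and hence again an analytic function of $y$. Thus for each $t$ there is a unique analytic germ $g_t$ at $y(t)$ such that $E=g_t\circ y$ near $t$.

Fix $t<t'$. Divide $[t,t']$ into finitely many consecutive closed intervals, on each of which the germs come from one analytic function on an open interval. Glue these functions in order. At each stage the new function agrees with the one already built near the value of $y$ at the division point. So the two agree on the intersection of their domains, which is an interval. We obtain one function $g$ with $E=g\circ y$ on $[t,t']$.

It follows that $y(t)=y(t')$ implies $E(t)=E(t')$. By (G4), every value of $y$ recurs at arbitrarily large times, and $E$ vanishes at infinity. Hence $E=0$, that is, $W\circ h=\tau W$.

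\medskip\noindent\emph{Step 4: identification of $h$.} An increasing analytic homeomorphism $k$ with $W\circ k=W$ is the identity. To see this, note that $k$ permutes the finite set where $|W|$ is maximal, so it fixes each point of that set. To the right of such a point $W$ is locally strictly monotone. So $k$ is the identity there, and hence everywhere.

If $\tau=1$, this gives $\wt y=y$. Let $\tau=-1$ and put $k=-h$. If $\psi$ is even, then $W$ is odd and $W\circ k=W$, so $h(t)=-t$. If $\psi$ is odd, then $W$ is even and $W\circ k=-W$. In that case $k\circ k$ is the identity. An increasing involution is the identity, so $W=-W$, which is impossible. \qed

\subsection{Proofs of Theorem \ref{thm:one} and Corollary \ref{cor:stat}}

Put $Y=X\star\psi_{j_1}$. By Lemma \ref{lem:generic} in the appendix, the paths of $Y$ and $\wt Y$ are almost surely generic. Lemma \ref{lem:couple} couples them so that $\mu_{\psi_{j_2}}[Y]=\mu_{\psi_{j_2}}[\wt Y]$. By Proposition \ref{prop:path}, almost surely $\wt Y=Y$ if $\psi$ is odd, and $\wt Y\in\{Y,Y(-\,\cdot)\}$ if $\psi$ is even. In both cases $Y^\circ\eqd\wt Y^\circ$. This proves Theorem \ref{thm:one}.

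\smallskip\noindent\emph{Proof of (a).} The law of the stationary Gaussian process $\Gamma=G\star\psi_{j_1}$ is invariant under time reversal. So $(Y+\Gamma)^\circ\eqd Y^\circ+\Gamma$. Gaussian characteristic functions do not vanish, and therefore $Y^\circ+\Gamma\eqd\wt Y^\circ+\Gamma$ if and only if $Y^\circ\eqd\wt Y^\circ$. Now apply Theorem \ref{thm:one}.

\smallskip\noindent\emph{Proof of (b).} Let $f(\xi)$ be the difference of the two moments. It is continuous on $[-1,1]^{\mathbb N}$, and it extends to an entire function of any finite set of coordinates. If it vanished on the cube, the moments would agree for all $A\in\mathcal A$, contrary to Theorem \ref{thm:one}. So $\mathbb P(f=0)<1$.

The zero set of a nonzero entire function is Lebesgue null in $\R^n$. Hence, up to a null set, $\{f=0\}$ is the event that $f(\,\cdot\,,\xi_{n+1},\xi_{n+2},\dots)$ vanishes identically. This holds for every $n$. Kolmogorov's zero--one law gives $\mathbb P(f=0)=0$.

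\smallskip\noindent\emph{Proof of (c).} The admissible variables $F(Y)$ form a closed subspace of $L^2$ that contains the NAST outputs in question. Suppose that a nonzero $F(Y)$ in this subspace is orthogonal to all of them. Taking $A=0$ gives $\E F(Y)=0$.

Reweight the law of $Y$ by $F^+/\E F^+(Y)$ and by $F^-/\E F^+(Y)$. The two resulting probability laws are carried by generic paths and satisfy the hypothesis of Lemma \ref{lem:couple}. By the argument for Theorem \ref{thm:one}, they give the same probability to $\{F>0\}$. But these probabilities are $1$ and $0$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

\noindent\emph{Proof of (a).} We adapt Stieltjes' example of an indeterminate moment problem. Choose $\lambda_0>0$ with $\Psi(\lambda_0)\ne0$, and consider the spectral densities
\[
f_\pm(\lambda)=\frac{|\Psi(\lambda_0^2/\lambda)|^2}{|\lambda|}\Big(1\pm\sin\big(2\pi\log_2(|\lambda|/\lambda_0)\big)\Big).
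\]
Some power of $\Psi$ is Lipschitz and vanishes at $0$, and $\Psi\in L^2$. So $\int|\Psi(\lambda)|^2|\lambda|^{-1}d\lambda<\infty$, and $f_\pm$ are integrable. For $j\in\Z$, the substitution $\lambda\mapsto2^{-j}\lambda_0^2/\lambda$ changes the sign of
\[
\int_0^\infty|\Psi(2^j\lambda)|^2\,|\Psi(\lambda_0^2/\lambda)|^2\sin\big(2\pi\log_2(\lambda/\lambda_0)\big)\frac{d\lambda}\lambda .
\]
This integral is therefore zero. The two Gaussian processes have the same variance of $X\star\psi_j(0)$ for every $j$, and hence the same first-order moments. However, the spectral densities $|\Psi|^2f_\pm$ of $X\star\psi_0$ differ near $\lambda_0$, and time reversal does not change a spectral density.

\smallskip\noindent\emph{Proof of (b).} Let $\psi=1_{[-1/2,0)}-1_{[0,1/2)}$. If $L$ is a primitive of $x$, then
\begin{equation}\label{eq:haar}
x\star\psi_j(t)=2^{-j}\Delta_sL(t),\qquad\Delta_sL(t)=L(t+s)-2L(t)+L(t-s),\qquad s=2^{j-1}.
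\end{equation}
We work on $\R/\Z$. Put $\delta=1/50$, and let $\ell$ be a smooth function that is not even and has support $[-\delta,\delta]$. For $\vartheta\in\{\pm1\}^4$ put
\[
L_\vartheta(t)=\sum_{i=1}^4\ell\big(\vartheta_i(t-i/5)\big).
\]
Let $X^\pm(t)=L_\vartheta'(t+T)$, where $\vartheta$ is uniform on $\{\vartheta_1\vartheta_2\vartheta_3\vartheta_4=\pm1\}$ and $T$ is independent and uniform on $[0,1]$. These processes are bounded and stationary, with zero time average. The common support of the $L_\vartheta$ has no nontrivial rotational symmetry. So a path determines $\vartheta$, and the two laws differ.

Any three of the four signs are independent and uniform under both laws. It is thus enough to show that, given $T$, each NAST output of order at most two at a fixed time depends on at most three signs. We may assume $A_1(0)=0$. With $s=2^{j_1-1}$, put
\[
K=\{0,\pm s\}+[-\delta,\delta],\qquad g=A_1(2^{-j_1}\Delta_s\ell).
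\]
The points $i/5$, $1\le i\le4$, are at distance at least $1/20>2\delta$ from $\{0\}\cup\{\pm2^k:k\in\Z\}$ modulo $1$. So the four sets $i/5+K$ are disjoint and do not contain $0$. By \eqref{eq:haar},
\begin{equation}\label{eq:first}
A_1(L_\vartheta'\star\psi_{j_1})(t)=\sum_{i=1}^4g\big(\vartheta_i(t-i/5)\big).
\end{equation}
At each time this depends on at most one sign.

The functions $g$ and $g(-\,\cdot)$ have the same integral over each component of $K$. This is clear for a component that is invariant under reflection. The only other case is a pair of separate components around $s$ and $-s$. Reflection exchanges them, and $g$ is a translate of $A_1(2^{-j_1}\ell)$ on each.

It follows that the primitive of \eqref{eq:first} that vanishes at $0$ depends on $\vartheta_i$ only at times in $i/5+K$. At each time it depends on at most one sign. By \eqref{eq:haar}, the second convolution evaluates this primitive at three times, so it depends on at most three signs. \qed

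\appendix

\section{Deconvolution of laws}

Let $\nu$ be a bounded Borel function with $\nu(-\lambda)=\overline{\nu(\lambda)}$. For a stationary input $X$, let $\nu(D)X$ be the process obtained by multiplying the spectral representation of $X$ by $\nu$. The mean is included in the atom at the origin.

\begin{Lemma}\label{lem:deconv}
Let $X,\wt X$ be stationary inputs, and let $\chi_l\in L^1(\R)$ be real functions with $X\star\chi_l\eqd\wt X\star\chi_l$ for each $l$. Suppose that $\nu(\lambda)\ne0$ implies $\widehat\chi_l(\lambda)\ne0$ for all large $l$. Then $\nu(D)X\eqd\nu(D)\wt X$.
\end{Lemma}

\begin{proof}
Let $F$ be the sum of the two spectral measures, and put $\nu_l=\nu1_{\{\widehat\chi_l\ne0\}}$. The function $\nu_l/\widehat\chi_l$ belongs to $L^2(|\widehat\chi_l|^2F)$, where trigonometric polynomials are dense. So $\nu_l(D)X(t)$ is an $L^2$ limit of finite linear combinations of translates of $X\star\chi_l$, and the same combinations work for $\wt X$. Hence $\nu_l(D)X\eqd\nu_l(D)\wt X$. Finally, $\nu_l\to\nu$ in $L^2(F)$ by dominated convergence.
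\end{proof}

In the proof of Theorem \ref{thm:all}, the lemma is used with $\chi_l=\psi_{j_1}^{\star(m+1)}$ and $\nu=\Psi(2^{j_1}\cdot)$.

\section{Noisy paths are generic}

\begin{Lemma}\label{lem:generic}
Under Assumptions \ref{as:hol} and \ref{as:noise}, almost every path of $Y=X\star\psi_{j_1}$ is generic.
\end{Lemma}

\begin{proof}
Write $Y=Y_0+\Gamma$, with $Y_0=X_0\star\psi_{j_1}$ and $\Gamma=G\star\psi_{j_1}$.

\smallskip\noindent(G1) By \eqref{eq:mom}, $\int(|X_0|+|G|)\br t^{-3}dt<\infty$ almost surely. So $Y_0$ and $\Gamma$ extend holomorphically to a strip, where they are $O(\br{\operatorname{Re}z}^3)$. By Cauchy's estimates, each derivative is $O(\br t^3)$ on $\R$.

\smallskip
For the next two properties we condition on $Y_0$ and use the covering argument of Bulinskaya's lemma. A nontrivial finite linear combination of the variables $\Gamma^{(k)}(t)$ has positive variance. Indeed, this variance is the integral of the squared modulus of a nonzero exponential polynomial against the spectral density.

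\smallskip\noindent(G2) The vector $(Y'(t),Y''(t))$ has a conditional density that is bounded uniformly in $t$. Let $I$ be a unit interval and let $\delta\le1\le R$. A grid of mesh $\delta/R$ gives
\[
\mathbb P\Big(\inf_I(|Y'|+|Y''|)\le\delta,\ \sup_I(|Y''|+|Y'''|)\le R\Big)\le C\,\frac R\delta\,\delta^2=CR\delta .
\]
Letting $\delta\to0$ shows that $Y'$ and $Y''$ almost surely have no common zero. Now take $I=[n,n+1]$, $R=\br n^4$ and $\delta=\br n^{-6}$. The Borel--Cantelli lemma and the growth bound above give (G2) with $N=6$.

\smallskip\noindent(G3) On a compact subset of $\{(s,t):s\ne t\}$, the vector $(Y'(s),Y'(t),Y(s)-Y(t))$ has a uniformly bounded conditional density. Suppose that it vanishes somewhere in this set and has Lipschitz constant at most $R$. Then its norm is at most $R\delta$ at one of the $O(\delta^{-2})$ points of a $\delta$-net. This has probability $O(R^3\delta)$. Letting $\delta\to0$ and then $R\to\infty$ shows that the critical values are distinct. Moreover, $w$ has countably many zeros, and $\mathbb P(Y'(t)=0)=0$ at each of them.

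\smallskip\noindent(G4) Since $\int\psi=0$, \eqref{eq:mom} gives $\sup_t\E|Y_0(t)|<\infty$. By Fatou's lemma, $Y_0$ is almost surely bounded along some increasing sequence of integers $n_l$. Condition on $Y_0$ and fix $R$.

The events $\{\Gamma(n_l)>R\}$ all have the same positive probability. Their correlations tend to zero as $|l-l'|\to\infty$, because the covariance of $\Gamma$ vanishes at infinity by the Riemann--Lebesgue lemma. So their empirical frequency converges in $L^2$ to that probability, and infinitely many of them occur almost surely. As $R$ is arbitrary, $Y$ is unbounded above on the positive half-line. The other three cases are identical.
\end{proof}

\end{document}
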